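# Replenishable Knapsacks with Finite Storage: Posterior Sampling Competes with the Optimal Dynamic Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits whose $K$ arms consume and replenish $m$ resources, each kept in a store of capacity $C$. Existing regret bounds for replenishable knapsacks assume unlimited storage and compare with a linear program. With finite storage that benchmark can be unattainable, and the optimal policy solves a dynamic program with exponentially many states. We show that one can compete with this policy at regret $\tilde O(\sigma\sqrt{K(K+m)T})$, where $\sigma^2=\min\{C,1/\beta\}/\beta$ and $\beta$ is the replenishment rate. The bound is uniform in the capacity, polynomial in the number of resources, and allows arbitrary correlation between resources. A lower bound of $\Omega(\sigma\sqrt{KT})$ shows that the dependence on $T$, $C$ and $\beta$ is optimal up to logarithms. When each arm has a bounded number of consumption vectors, we also match the dependence on $K$. The results are statistical: the algorithm does not run in polynomial time.

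## 1 Introduction

Many learning systems run on resources that they both spend and earn. A sensor drains and recharges its battery, a retailer sells and restocks, and a trading platform pays out and collects. Batteries and warehouses have a fixed size, and whatever does not fit is lost. A surplus from the distant past therefore cannot pay for an arbitrarily large shortage today.

The standard learning model for such systems is *bandits with replenishable knapsacks* (Kumar and Kleinberg, 2022; Bernasconi et al., 2024). It takes storage to be unlimited. The best policy is then close to a fixed mixture of arms given by a linear program, and only mean rewards and mean consumptions have to be learned.

With finite storage, every policy can fall short of the linear program by a constant per step. The optimal policy reacts to the whole inventory vector and depends on the joint law of consumption across resources. General reinforcement learning methods apply, but they pay for the number of inventory states or the number of possible consumption vectors. Both are exponential in the number of resources. To our knowledge, the following question has been open:

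*Can one compete with the optimal dynamic policy at regret $\sqrt T$, uniformly in the capacity and polynomially in the number of resources?*

Our method resembles one that Provodin et al. (2023) developed for constrained Markov decision processes. They act on a posterior sample when it passes a feasibility check, and otherwise use a fallback that needs no model. Strict feasibility of the true model limits the time spent on the fallback. Here the strictly feasible action is recharging. It serves as the fallback, and it also limits the value of a unit of inventory.

Their feasibility lemma needs the sampled and true models to be close in $\ell_1$. In our setting this can take exponentially many samples. We instead resample at every step, keeping only models whose optimal policy would have reached the present inventory. The price is then the *logarithm* of the number of inventory states.

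**Our main contribution** is a positive answer to the question, with a lower bound that identifies the effect of storage. For fixed $K$ and $m$, and up to logarithms, the minimax regret grows as $\sqrt{CT/\beta}$ until $C\approx1/\beta$ and then stays at $\sqrt T/\beta$.

Section 2 defines the problem. Section 3 gives the algorithm and its guarantee, which is proved in Section 4. Section 5 proves the lower bound, Section 6 discusses earlier work, and Section 7 concludes.

## 2 Problem formulation

### 2.1 Replenishable knapsacks with finite storage

There are $K\ge2$ arms, numbered $0,\dots,K-1$. Pulling arm $a$ produces an independent *outcome* $(r,\xi)\sim\nu_a$, made of a reward $r\in[0,1]$ and a drift $\xi\in[-1,1]^m$. The capacity is $C\in\{1,2,\dots\}\cup\{\infty\}$. The inventory starts at $x_1=0$ and evolves coordinatewise as
$$x_{t+1}=\min\{x_t+\xi_t,\;C\}.$$
Arm $0$ is always allowed. The other arms are allowed only when every coordinate of $x_t$ is at least $1$.

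### 2.2 The learning problem

The learner knows $C$ and the horizon $T$, but not the model $\nu=(\nu_a)$. It observes the outcome of the arm it pulls, including any part of the drift lost to overflow. Let $\mathrm{OPT}_T$ be the largest expected total reward of any policy that knows $\nu$ and pulls only allowed arms. The regret is
$$\mathrm{Reg}(T)=\mathrm{OPT}_T-\mathbb E\sum_{t=1}^T r_t .$$

### 2.3 Assumptions

**Assumption 1 (strict feasibility).** Under $\nu_0$, every coordinate satisfies $\xi_i\ge0$ almost surely and $\mathbb E\,\xi_i\ge\beta>0$.

Thus arm $0$ is the usual null arm of this literature, and the inventory never becomes negative.

**Assumption 2 (finite precision).** All drift coordinates are multiples of $1/L$ for a known integer $L\ge1$.

The precision $L$ enters our bounds through a logarithm. Let $d$ be a known bound on the number of drift vectors in the support of each arm. One can always take $d=(2L+1)^m$. We write
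$$\sigma^2=\frac{\min\{C,1/\beta\}}{\beta},\qquad \kappa=\min\{K+m,\,d\},\qquad R=K\kappa,\qquad \ell=\ln(3KmLT).$$
The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\ell$.

## 3 Posterior sampling algorithm

We make three simplifications.

First, we assume $T\ge R\sigma^2$, since otherwise the claimed regret bound exceeds $T$.

Second, the learner replaces each reward $r$ by a Bernoulli$(r)$ variable. This changes neither $\mathrm{OPT}_T$ nor its expected reward, and makes the outcome set finite.

Third, the learner keeps a *working inventory* with capacity
$$\bar C=\min\Big\{C,\ \big\lceil\max\{1/\beta,\sqrt{T/R}\}\big\rceil+1\Big\}.$$
The real inventory dominates the working one, so every pull allowed in the working system is allowed in reality. If $C\le1/\beta$, then $\bar C/\beta=\sigma^2$. Otherwise $\sigma=1/\beta\le\sqrt{T/R}$ and $\bar C\le3\sqrt{T/R}$. In both cases,
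$$R\,\bar C/\beta\le3\sigma\sqrt{RT},\qquad \bar C\le 3T. \tag{1}$$
Hence the set $\mathcal X$ of working inventories satisfies $\ln|\mathcal X|\le m\ell$.

**Planning in a known model.** Let $\Theta$ be the set of models with binary rewards that satisfy Assumptions 1 and 2. By Lemma 6 below, each $\nu\in\Theta$ has an optimal average reward $g(\nu)$ in the working system and a deterministic stationary optimal policy $\pi^\nu$. We fix one such policy for each $\nu$.

**Episodes.** For sufficiently large absolute constants $A_1,A_2,A_3$, chosen in this order, set
$$\Delta(j)=A_1\ell^2\big(\sigma\sqrt j+\bar C/\beta\big),\qquad \eta=\frac1{\lceil A_2\kappa\ell\rceil},\qquad \Lambda=A_3\ell^5\sigma\sqrt{RT}.$$
An episode has a *target* $u\in[0,1]$ and a data set $H$. The data set lists $N_a\ge1/\eta$ earlier outcomes of each arm $a$. The episode starts from the full working inventory. After $j$ steps, $n_a$ of them on arm $a$, its *load* is $\sum_a n_a/N_a$.

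- It *fails* as soon as its total reward is below $uj-\Delta(j)$.
- Otherwise it *succeeds* as soon as the load reaches $\eta$ or $j=T$.

The load never exceeds $2\eta$. A *rule* is a randomized map from data sets to policies for the episode.

**Bayes rule with a feasibility check.** Let $Q$ be a joint prior on $(\nu,H)$. Its *posterior sampling rule* first reads a random part $F$ of the data.

Put $N_+=\sum_aN_a$ and $M=\lceil N_+/4\rceil$. Draw $M$ independent labels, each equal to $a$ with probability $N_a/N_+$. For each label in turn, read the first unread outcome of that arm. Let $F_i$ be the first $i$ label–outcome pairs, and set $F=F_I$ for an independent uniform $I\in\{0,\dots,M-1\}$. To define these variables, we regard each list as extended by independent draws from $\nu_a$. If $F$ needs more data than $H$ contains, the rule plays arm $0$ throughout.

During the episode, let $D=(D_a)$ list the new outcomes of each arm in order. It does not record how the arms were interleaved. Let $\nu(D)$ be the likelihood of these outcomes and $|D|$ their number. With $x$ the current inventory, call $v=(x,D)$ the current *node*.

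A model $\nu'$ is *feasible at $v$* if the following holds. When an episode is run by $\pi^{\nu'}$ with outcomes read from $D$, after $|D|$ steps it has used exactly $D$, has inventory $x$, and has not ended.

At each step, the rule draws $\nu'$ with probability proportional to
$$Q(\nu'\mid F)\;\nu'(D)\;\mathbf 1\{\nu'\text{ is feasible at }v\}$$
and plays $\pi^{\nu'}(x)$. If all these weights vanish, it falls back to arm $0$.

**Algorithm description.** The algorithm uses one rule $\rho_{u,N}$ for each target $u$ and each vector $N=(N_a)$. When $\kappa=K+m$, this is a minimax mixture of posterior sampling rules. When $d<K+m$, a simpler rule suffices. Both are constructed in the proof of Lemma 8. To *recharge* means to pull arm $0$ until the working inventory is full.

> **Procedure Pursue$(u)$.** Each call starts with no data.
> 1. For each arm $a$, repeat $1/\eta$ times: recharge, then pull $a$.
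> 2. Repeat: recharge, let $H$ be all outcomes of this call and $N$ their counts, and run an episode with target $u$ under $\rho_{u,N}(H)$.

> **Algorithm 1** (halted at time $T$).
> 1. Set $[g_-,g_+]=[0,1]$.
> 2. While $w=g_+-g_->1/T$:
>    - Put $u=g_+-w/3$ and run Pursue$(u)$ for $\lceil6\Lambda/w\rceil$ steps. Abort if its reward after some $t$ steps is below $ut-\Lambda$.
>    - If it was aborted, set $g_+=u$. Otherwise set $g_-=u-w/3$.
> 3. Run Pursue$(g_-)$.

**Main result.**

**Theorem 3.** *For every model satisfying Assumptions 1 and 2, Algorithm 1 pulls only allowed arms and has*
$$\mathrm{Reg}(T)=O\Big(\ell^6\,\sigma\sqrt{K\min\{K+m,d\}\,T}\Big).$$
*In particular, $\mathrm{Reg}(T)=\tilde O\big(\sqrt{K(K+m)T}/\beta\big)$ for every capacity.*

**Remark 4.** The guarantee holds for each fixed model, and priors serve only to construct the rules. Knowledge of $\beta$ can be removed. Assumption 2 can also be removed if the learner has capacity $C+1/T$ while the benchmark has capacity $C$. Appendix A.5 proves both claims.

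## 4 Theoretical analysis

Strict feasibility controls the length of the fallback. Let $\tau_z$ be the number of pulls of arm $0$ needed for every resource to receive total drift at least $z$.

**Lemma 5.** *For integers $k\ge0$, $\mathbb P(\tau_z>k)\le m\,e^{z-\beta k/2}$. Hence $\mathbb E\tau_z=O((z+\ell)/\beta)$.*

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$, so $\mathbb Ee^{-\xi_i}\le e^{-\beta/2}$. Apply Markov's inequality and a union bound over the resources. Summing the tail gives the mean. ∎

The same margin controls the fluctuations of the reward.

**Lemma 6.** *For each $\nu\in\Theta$ there are $g=g(\nu)\in[0,1]$ and a deterministic stationary policy $\pi^\nu$ for the working system with the following properties.*

1. *From any inventory, with probability at least $1-e^{-10\ell}$, the reward of $\pi^\nu$ in its first $j$ steps is at least $gj-\Delta(j)$ for all $j\le T$.*
2. *From any inventory and under any policy, with the same probability, the reward in the first $j$ steps is at most $gj+\Delta(j)$ for all $j\le T$.*
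3. *$\mathrm{OPT}_T\le gT+O(\ell\sigma\sqrt{RT})$.*

The next two lemmas are the main new ingredients. Fix $u$, and fix $N$ with $1/\eta\le N_a\le T$ for all $a$. Put $B=(K+10)\ell$. Call a finitely supported prior $Q$ *admissible* if, on its support,
$$\nu\in\Theta,\qquad g(\nu)\ge u,\qquad Q(H\mid\nu)\le e^{B}\,\nu(H).$$
The factor $e^B$ lets the prior bias the data. This will allow us to reuse data across episodes.

**Lemma 7 (posterior sampling lemma).** *Suppose $\kappa=K+m$. If $(\nu,H)$ is drawn from an admissible prior $Q$, then the posterior sampling rule for $Q$ fails with probability at most $1/2$.*

**Proof sketch.** Suppose outcomes came from the posterior predictive conditioned on feasibility and on the chosen arm. The rule would then visit each node exactly as often as the true optimal policy does, so it would rarely fail. Real outcomes come from the predictive without this conditioning. The conditioning concerns an inventory, an arm and $K$ counts, which carry $O((K+m)\ell)$ nats. By the chain rule, after a random number of old samples it changes the prediction for arm $a$ by about $(K+m)\ell/N_a$ in relative entropy. Over a load of $2\eta$, these changes sum to a small constant.

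**Lemma 8 (feasibility lemma).** *For each $u$ there are rules $\rho_{u,N}$ with the following property. Let the true model satisfy $g(\nu)\ge u$, and draw an infinite list of outcomes for each arm. With probability at least $1-e^{-10\ell}$ over the lists, for all $N$ with $1/\eta\le N_a\le T$, the rule $\rho_{u,N}$ given the first $N_a$ entries of each list fails with probability at most $1/2$ on fresh outcomes.*

Complete proofs of Lemmas 6, 7 and 8 are in Appendix A.

### 4.1 Proof of Theorem 3

**Bounding the shortfall for a feasible target.** Let $u\le g=g(\nu)$. We claim that, with probability $1-O(e^{-10\ell})$,
$$\text{the reward of Pursue}(u)\text{ in its first }t\text{ steps is at least }ut-\Lambda\quad\text{for all }t\le T. \tag{2}$$

Generate the outcomes of the call from one list per arm. Call an episode *good* if its failure probability, given the past, is at most $1/2$. By Lemma 8, all episodes are good except with probability $e^{-10\ell}$. There are at most $T$ episodes. So the probability that some $\lceil20\ell\rceil$ consecutive episodes are all good and all fail is at most $T2^{-20\ell}\le e^{-10\ell}$.

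An episode whose load reaches $\eta$ increases $\sum_a\ln N_a$ by
$$\sum_a\ln(1+n_a/N_a)\ge\ln(1+\eta)\ge\eta/2 .$$
There are therefore at most $2K\ell/\eta+1$ successes. Outside the exceptional events above, the number of episodes is $E=O(R\ell^3)$.

In its first $j$ steps, an episode earns at least $uj-\Delta(j)-1$, even if it fails at step $j$. By Lemma 5, every recharge takes $O(\bar C\ell/\beta)$ steps, except with probability $e^{-10\ell}$. The first line of Pursue makes $K/\eta=O(R\ell)$ recharges and as many further pulls.

By Cauchy–Schwarz and (1), the total shortfall is at most
$$A_1\ell^2\big(\sigma\sqrt{ET}+E\bar C/\beta\big)+O\big((E+R\ell)\bar C\ell/\beta\big)=O\big(\ell^5\sigma\sqrt{RT}\big).$$
For large $A_3$ this proves (2), and also $\Lambda\ge\Delta(T)$.

**Bounding the cost of the search.** Each iteration multiplies $w$ by $2/3$, so there are $O(\ell)$ calls. Assume that (2) holds in every call with $u\le g$, and that Lemma 6(2) holds in every call. The complementary event has probability $O(\ell e^{-10\ell})$ and contributes $O(1)$ to the regret.

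We check by induction that $g\in[g_-,g_+]$. If a call is aborted, (2) implies $g<u$. If it completes its $t\ge6\Lambda/w$ steps, then $gt+\Lambda\ge ut-\Lambda$, so $g\ge u-w/3$.

In each call of the loop we have $g-u\le w/3$. Its reward therefore falls short of $g$ times its length by at most
$$(w/3)\lceil6\Lambda/w\rceil+\Lambda+1\le3\Lambda+2 .$$
The final call has $0\le g-u\le1/T$ and falls short by at most $\Lambda+1$. The expected total reward is thus at least $gT-O(\ell\Lambda)$. Lemma 6(3) completes the proof. ∎

## 5 Lower bound

**Theorem 9.** *There are absolute constants $c,A>0$ with the following property. Let $K\ge4$, $\beta\le1/2$ and $T\ge AK\sigma^2$, and let $C$ and $m$ be arbitrary. For every algorithm there is a model with $L=1$ and $d=3$ on which $\mathrm{Reg}(T)\ge c\,\sigma\sqrt{KT}$.*

*Proof.* We take $m=1$, since further resources can copy the first. Put
$$k=\min\{C,\lfloor1/\beta\rfloor\},\qquad p=\frac{k\beta}4,\qquad \theta=1-\frac1k,\qquad \delta=\frac1{20}\sqrt{\frac{K-1}{pT}} .$$
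Then $\sigma^2/2\le k/\beta\le\sigma^2$, $p\le1/4$ and $k\delta\le1$.

Arm $0$ has reward $0$ and drift $+1$ with probability $\beta$. Every other arm has reward $1$, drift $+1$ with probability $\theta p$, and drift $-1$ with probability $p(1+\delta)$. Otherwise the drift is $0$. This is model $0$. Model $j\ge1$ lowers the probability of drift $-1$ for arm $j$ to $p$.

**Information.** Some arm $j\ge1$ is pulled at most $T/(K-1)$ times in expectation in model $0$. The $\chi^2$ divergence of its law in model $0$ from its law in model $j$ is at most $\frac32p\delta^2$. The relative entropy between the two histories is thus at most $3/800$. By Pinsker's inequality, arm $j$ is pulled at most $T/3+T/20$ times in expectation in model $j$. We work in this model from now on.

**Gaps.** For $1\le x\le C$, let $z_x=\sum_{i=0}^{C-x}\theta^i$, and let $z_{C+1}=0$ if $C$ is finite. Then $z_x-\theta z_{x+1}=1$ and $0.63k\le z_1\le k$. Put
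$$\lambda=p+\beta z_1\le5p,\qquad g=\frac{\beta z_1}\lambda\ge0.7,\qquad h(x)=\frac{z_1+\dots+z_x}\lambda\le\frac x\beta .$$
With $x'$ the next inventory, the gap $g+h(x)-\mathbb E[r+h(x')]$ equals

- $0$ for arm $j$;
- $p\delta z_x/\lambda$ for the other nonzero arms;
- $\beta(z_1-z_{x+1})/\lambda\ge0$ for arm $0$.

For any policy, telescoping gives
$$\Gamma:=gT-\mathbb E\sum_t r_t=\mathbb E\,h(x_{T+1})+\mathbb E\sum_t\mathrm{gap}_t .$$

The policy that plays $j$ whenever allowed has zero gaps. Its inventory is a monotone birth–death chain started at $0$, so it is stochastically dominated by its stationary law. That law has ratio $\theta$ between consecutive positive states, and hence mean at most $k$. Thus $\mathrm{OPT}_T\ge gT-k/\beta$, and the learner's regret is at least $\Gamma-k/\beta$.

**Pulls near capacity.** Gaps are small when the store is nearly full, so we bound the number of pulls made there. Let $s=\lfloor k/10\rfloor$. Call a pull of a nonzero arm *high* if $x>C-s$. There are no high pulls when $C=\infty$.

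For finite $C$, let $y_x=0$ for $x\le C-k+1$ and $y_x=C+1-x$ for $x\ge C-s+1$, and interpolate linearly in between. The upward slope is $s/(k-s)\le1/9$. For $C-k+1\le x\le C$ we have $z_x-z_{x+1}=\theta^{C-x}\ge1/e$. It follows that $y_x\le z_1-z_x$ for all $x$.

The potential $y_1+\dots+y_x$ starts at zero and is nonnegative. Its expected change is at most $-p$ at a high pull, and at most $p/9$ at any other pull of a nonzero arm. At a pull of arm $0$ it is at most $\lambda$ times the gap. The expected number of high pulls is therefore at most $T/9+5\Gamma$.

**Conclusion.** The expected number of pulls of nonzero arms is $gT-\Gamma$. Removing the high pulls and the pulls of $j$ leaves at least $0.2T-6\Gamma$. Each remaining pull has $z_x\ge(s+1)\theta^s\ge0.09k$, so its gap is at least $0.018k\delta$. Hence $\Gamma\ge0.018k\delta(0.2T-6\Gamma)$, which gives
$$\Gamma\ge\frac{k\delta T}{400}=\frac{\sqrt{(K-1)Tk/\beta}}{4000}.$$
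For large $A$ this is at least $2k/\beta$, and the theorem follows. ∎

## 6 Related work

Badanidiyuru et al. (2018) introduced bandits with knapsacks, in which resources are only consumed. Kumar and Kleinberg (2022) added replenishment and proved logarithmic instance-dependent regret against the linear program. Bernasconi et al. (2024) obtained worst-case guarantees. Chiefari et al. (2026) treat an online allocation variant with a known replenishing action.

Finite batteries are studied in energy harvesting (Huang and Neely, 2013; Yu and Neely, 2019). Those guarantees leave a gap of order $1/C$ per step to a relaxed benchmark, so they do not give sublinear regret at fixed capacity.

Tabular average-reward methods, such as that of Zamir et al. (2026), pay for all $(CL+1)^m$ states. Linear mixture methods (Wu et al., 2022) and methods for exogenous inputs (Wan et al., 2024) pay polynomially for the number of possible outcomes. The table shows the leading terms for our problem.

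| Approach | Storage | Regret |
|---|---|---|
| Kumar and Kleinberg (2022) | unlimited | $O(\log T)$, instance-dependent |
| Bernasconi et al. (2024) | unlimited | $\tilde O(\sqrt{KT}/\beta)$ |
| Tabular methods | finite | $\tilde O\big(\sqrt{(C/\beta)(CL+1)^mKT}\big)$ |
| Theorem 3 | any | $\tilde O\big(\sigma\sqrt{K\min\{K+m,d\}T}\big)$ |
| Theorem 9 | any | $\Omega(\sigma\sqrt{KT})$ |

The proofs draw on several earlier ideas.

- The combination of posterior sampling and a fallback controlled by strict feasibility appears in Provodin et al. (2023), with a different feasibility check.
- Replacing a policy by a Markov policy with the same marginals is due to Derman and Strauch (1966). Tarbouriech et al. (2023) act on posterior probabilities that the optimal policy visits a state–action pair.
- The information-theoretic analysis of posterior sampling is due to Russo and Van Roy (2016). Bubeck et al. (2015) combined it with the minimax theorem.
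- Conditioning on a random number of samples is familiar from correlation rounding (Raghavendra and Tan, 2012).
- Zhang et al. (2024) handle data reuse by a union bound over sample counts.
- The change of measure in Theorem 9 follows Auer et al. (2002).

## 7 Conclusion

The optimal dynamic policy for replenishable knapsacks can be matched at regret $\sqrt T$, uniformly in the capacity and polynomially in the number of resources. For bounded $d$, in the range of Theorem 9, the minimax regret is $\tilde\Theta\big(\sqrt{KT\min\{C,1/\beta\}/\beta}\big)$.

Two questions remain open. For large supports, our upper and lower bounds differ by a factor of $\sqrt{K+m}$. We also do not know whether a polynomial-time algorithm can achieve these bounds, since ours solves exponentially large planning and minimax problems.

## Appendix A. Omitted details for Section 4

### A.1 Proof of Lemma 6

**Optimality equation.** Let $V_\gamma$ be the optimal $\gamma$-discounted value in the working system. Both the transition map and the set of allowed arms are monotone in $x$. Value iteration therefore shows that $V_\gamma$ is nondecreasing.

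Fix $x,y$ and put $z=\|x-y\|_\infty$. Starting from $x$, the inventory dominates $y$ after $\tau_z$ pulls of arm $0$. Since $0\le V_\gamma\le1/(1-\gamma)$,
$$V_\gamma(x)\ge\mathbb E[\gamma^{\tau_z}]\,V_\gamma(y)\ge V_\gamma(y)-\mathbb E\tau_z .$$
Along a subsequence $\gamma\uparrow1$, we thus have $(1-\gamma)V_\gamma(0)\to g$ and $V_\gamma-V_\gamma(0)\to h$. By Lemma 5, the limits satisfy
$$g+h(x)=\max_{a\text{ allowed}}\mathbb E_{\nu_a}\big[r+h(\min\{x+\xi,\bar C\})\big],\qquad |h(x)-h(y)|=O\Big(\frac{\|x-y\|_\infty+\ell}\beta\Big).$$
Let $\pi^\nu$ attain the maximum. Let $S=O(\bar C\ell/\beta)$ be a positive integer with $S\ge\max h-\min h$.

**Parts 1 and 2.** The process
$$Y_j=\sum_{t\le j}(r_t-g)+h(x_{j+1})-h(x_1)$$
is a supermartingale under every policy and a martingale under $\pi^\nu$. Its increments are $O(\ell/\beta)$. It also changes by at most $2S$ over any $S$ or fewer steps.

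Apply Azuma's inequality either to single steps or to blocks of $S$ steps, and take a union bound over $j\le T$. With probability at least $1-e^{-10\ell}$, the relevant one-sided deviation of $Y_j$ is
$$O\Big(\min\big\{\ell^{3/2}\sqrt j/\beta,\ \sqrt{Sj\ell}+S\big\}\Big).$$
The terms involving $h$ contribute at most $S$. Since $\min\{1/\beta,\sqrt{\bar C/\beta}\}\le\sigma$, both parts hold for large $A_1$.

**Part 3.** Every policy in the working system earns at most $gT+S$ in expectation, from any starting inventory. By (1), this settles the case $\bar C=C$.

Suppose $\bar C<C$. Then $\sigma=1/\beta$ and $\bar C-1\ge\sqrt{T/R}$. Let $\alpha_a$ be the expected fraction of pulls of arm $a$ under an optimal policy for the real system. The mixture $\alpha$ has mean reward $\mathrm{OPT}_T/T$. Its mean drift is nonnegative, because $\sum_t\xi_t\ge x_{T+1}\ge0$.

Put $\theta=3\ell/(\bar C-1)$ and $\epsilon=\theta/\beta$, so that $\epsilon T\le3\ell\sigma\sqrt{RT}$. If $\epsilon>1$, the claim is trivial. Otherwise start the working system full. At each step, play arm $0$ if it is forced, and sample from $(1-\epsilon)\alpha+\epsilon\delta_0$ if it is not.

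At an unforced step, $\mathbb E\xi_i\ge\theta$, so $\mathbb Ee^{-\theta\xi_i}\le1-\theta\,\mathbb E\xi_i+\theta^2\le1$. At a forced step, $\xi_i\ge0$ gives the same bound.

The deficit $y_t=\bar C-x_{t,i}$ obeys $y_{t+1}=\max\{0,y_t-\xi_{t,i}\}$. Hence $\mathbb Ee^{\theta y_{t+1}}\le1+\mathbb Ee^{\theta y_t}$, and $\mathbb P(y_t>\bar C-1)\le Te^{-3\ell}$ for $t\le T$. The expected number of forced steps is at most $mT^2e^{-3\ell}\le1$. Therefore
$$\mathrm{OPT}_T-\epsilon T-1\le gT+S .\qquad∎$$

### A.2 An auxiliary lemma

Write $\mathsf H^2(p,q)=1-\sum_o\sqrt{p(o)q(o)}$. We use four standard facts: $\mathsf H$ is a metric, $\mathsf H^2$ is jointly convex, $2\mathsf H^2\le\mathrm{KL}$, and $\mathrm{TV}\le\sqrt2\,\mathsf H$.

**Lemma 10.** *Consider two finite processes with the same initial law, action rule and termination rule. Let their history-dependent outcome kernels be $p$ and $q$. If $\mathbb E_p\sum_j\mathsf H^2(p_j,q_j)\le\varepsilon$, then their laws are within $3\varepsilon^{1/3}$ in total variation.*

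*Proof.* We may assume $0<\varepsilon<1$. Put $\zeta=\varepsilon^{2/3}$. Interrupt both processes just before the first outcome whose term would take the running sum above $\zeta$.

The affinity of the interrupted laws is the expectation of $\prod_j(1-\mathsf H^2(p_j,q_j))$ under the kernels proportional to $\sqrt{p_jq_j}$. It is thus at least $1-\zeta$, so the interrupted laws are within $\sqrt{2\zeta}$ in total variation.

Under $p$, an interruption has probability at most $\varepsilon/\zeta$. Every event $G$ therefore satisfies
$$\mathbb P_q(G)\ge\mathbb P_q(G,\text{ no interruption})\ge\mathbb P_p(G)-\varepsilon/\zeta-\sqrt{2\zeta}\ge \mathbb P_p(G)-3\varepsilon^{1/3}.\qquad∎$$

### A.3 Proof of the posterior sampling lemma (Lemma 7)

The number of entries that $F$ reads from list $a$ is dominated by a binomial variable with mean at most $N_a/4$. So the data run out with probability at most $\sum_a(e/4)^{N_a}\le1/20$, for large $A_2$. We analyze the rule with access to the extended lists and add $1/20$ at the end. Given $\nu$, the extended lists still have density at most $e^B$ relative to independent sampling.

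For $v=(x,D)$, put
$$\phi^\nu(v,a)=\nu(D)\,\mathbf 1\{\nu\text{ is feasible at }v,\ \pi^\nu(x)=a\}.$$
This is the probability that an episode run by $\pi^\nu$ in model $\nu$ visits $v$ and then plays $a$. The bound on the load gives
$$\sum_{v,a}\phi^\nu(v,a)/N_a\le2\eta. \tag{3}$$
Let $w_F(v,a)=\mathbb E[\phi^\nu(v,a)\mid F]$. At node $v$, the rule plays $a$ with probability proportional to $w_F(v,a)$.

Let $\tilde\nu_a$ be the law of the first unread entry of list $a$, given $(\nu,F)$. At $(F,v,a)$, define the outcome kernels
$$p=\frac{\mathbb E[\nu(D)\,\nu_a\mid F]}{\mathbb E[\nu(D)\mid F]},\qquad q=\frac{\mathbb E[\phi^\nu(v,a)\,\nu_a\mid F]}{w_F(v,a)} .$$
Define $\tilde p$ and $\tilde q$ by putting $\tilde\nu_a$ in place of the factor $\nu_a$, leaving the weights unchanged. Where a denominator vanishes, use the point mass at the zero outcome. We compare the processes in which the rule receives outcomes from $q$, $\tilde p$ and $p$.

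**Step 1: $p$ gives the real process.** Given $F$, the action probabilities do not depend on the true model. The posterior of $\nu$ during the episode is therefore proportional to $Q(\nu\mid F)\nu(D)$. Its predictive law is $p$.

**Step 2: under $q$ the rule rarely fails.** Condition on $F$. We show by induction on $|D|$ that the rule reaches each node with the same probability as $\pi^\nu$ does, averaged over $\nu$. Both start at the same node.

Whether an episode ends at a node, and whether it fails there, depends only on $D$. If the claim holds at a nonterminal node $v$, the probability of reaching $v$ is $\sum_aw_F(v,a)$. The probability of reaching $v$, playing $a$ and observing $o$ is then
$$w_F(v,a)\,q(o)=\mathbb E[\phi^\nu(v,a)\,\nu_a(o)\mid F].$$
This equals the corresponding probability for $\pi^\nu$. Summing over the predecessors of each node completes the induction.

In particular, the two failure probabilities agree. Since $g(\nu)\ge u$, Lemma 6(1) bounds them by $e^{-10\ell}$.

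**Step 3: an unread entry is almost a fresh sample.** Given $\nu$, the law of $F_M$ has relative entropy at most $B$ from its law under independent sampling. The chain rule gives
$$M\sum_a\frac{N_a}{N_+}\,\mathbb E\,\mathrm{KL}(\tilde\nu_a\,\|\,\nu_a)\le B,$$
where the expectation includes the uniform index $I$. Since $M\ge N_+/4$,
$$\mathbb E\sum_aN_a\,\mathsf H^2(\nu_a,\tilde\nu_a)\le2B .$$

By convexity, $\mathsf H^2(p,\tilde p)$ is at most the posterior mean of $\mathsf H^2(\nu_a,\tilde\nu_a)$. An episode pulls arm $a$ at most $2\eta N_a$ times. With Step 1, this gives
$$\mathbb E_p\sum_j\mathsf H^2(p_j,\tilde p_j)\le4\eta B. \tag{4}$$
Likewise, Step 2, convexity and (3) give
$$\mathbb E_q\sum_j\mathsf H^2(q_j,\tilde q_j)\le\mathbb E\sum_{v,a}\phi^\nu(v,a)\,\mathsf H^2(\nu_a,\tilde\nu_a)\le4\eta B. \tag{5}$$

**Step 4: the feasibility check carries little information.** Fix $(v,a)$ with $w=w(v,a):=\mathbb E\,\phi^\nu(v,a)>0$, and put $z=z(D):=\mathbb E\,\nu(D)$. Reweight the law of $(\nu,F_M)$ once by $\phi^\nu(v,a)/w$ and once by $\nu(D)/z$. Since $\phi^\nu(v,a)\le\nu(D)$, the first law has density at most $z/w$ relative to the second. The relative entropy between the two laws of $F_M$ is thus at most $\ln(z/w)$.

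Both weights depend only on $\nu$, so each new label keeps its law and remains independent of the past. Given $F_i$ and the next label $a$, the next outcome has law $\tilde q$ under the first reweighting and $\tilde p$ under the second. Under the first, $F_i$ has density $w_{F_i}(v,a)/w$ relative to its original law.

Apply the chain rule and keep only the terms with label $a$:
$$M\,\frac{N_a}{N_+}\;\mathbb E\Big[\frac{w_F(v,a)}{w}\,\mathrm{KL}(\tilde q\,\|\,\tilde p)\Big]\le\ln\frac zw .$$
Summing over $(v,a)$ and using Step 2 yields
$$\mathbb E_q\sum_j\mathrm{KL}(\tilde q_j\,\|\,\tilde p_j)\le4\sum_{v,a}\frac{w(v,a)}{N_a}\ln\frac{z(D)}{w(v,a)} .$$

By (3), $W:=\sum_{v,a}w(v,a)/N_a\le2\eta$. For each vector of list lengths, the values $z(D)$ sum to one. Nonterminal nodes have at most $T^K$ such vectors. Since $1/N_a\le\eta$,
$$\sum_{v,a}z(D)/N_a\le\eta Z,\qquad Z:=K|\mathcal X|T^K .$$
By the log-sum inequality, the sum in the preceding bound is at most $W\ln(\eta Z/W)$. As $Z\ge2e$, this expression increases on $(0,2\eta]$ and is at most $2\eta\ln Z$. Hence
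$$\mathbb E_q\sum_j\mathsf H^2(\tilde q_j,\tilde p_j)\le4\eta\ln Z. \tag{6}$$

**Step 5: conclusion.** By (5), (6) and the triangle inequality,
$$\mathbb E_q\sum_j\mathsf H^2(q_j,\tilde p_j)\le8\eta(B+\ln Z).$$
Apply Lemma 10 to $(q,\tilde p)$, and use (4) to apply it to $(p,\tilde p)$. The real failure probability is at most
$$\tfrac1{20}+e^{-10\ell}+6\big(8\eta(B+\ln Z)\big)^{1/3}.$$
Since $B+\ln Z=O((K+m)\ell)$, this is at most $1/2$ for large $A_2$. ∎

### A.4 Proof of the feasibility lemma (Lemma 8)

**The case $\kappa=K+m$.** Fix $u$ and $N$. There are finitely many deterministic rules, so the rules form a simplex. Let $\mathcal R$ be the closed convex hull of the posterior sampling rules for admissible priors.

The admissible priors form a convex set, and the failure probability is bilinear in the rule and the prior. Take finitely many admissible priors. Lemma 7 applies to each of their mixtures. By the minimax theorem, some rule in $\mathcal R$ fails with probability at most $1/2$ under all of them. By compactness of $\mathcal R$, a single rule $\rho_{u,N}$ does so under every admissible prior.

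Fix $\nu$ with $g(\nu)\ge u$. Let $\mathcal B$ be the set of data sets on which $\rho_{u,N}$ fails in model $\nu$ with probability above $1/2$. Suppose $\nu(\mathcal B)\ge e^{-B}$. Then the prior that picks $\nu$ and conditions $H$ on $\mathcal B$ is admissible and has failure probability above $1/2$, a contradiction. So $\nu(\mathcal B)<e^{-B}$. A union bound over the at most $T^K\le e^{K\ell}$ vectors $N$ proves the claim.

**The case $\kappa=d<K+m$.** Each $\nu_a$ has at most $2d$ atoms. The empirical law $\hat\nu_a$ of $n$ samples satisfies
$$\mathbb P\big(\mathrm{KL}(\hat\nu_a\|\nu_a)>\varepsilon\big)\le(n+1)^{2d}e^{-n\varepsilon}$$
(Cover and Thomas, 2006, Theorem 11.2.1). Put $b=(2d+11)\ell$. With probability at least $1-e^{-10\ell}$, we have $\mathsf H^2(\hat\nu_a,\nu_a)\le b/n$ for all $a$ and all $n\le T$.

The rule picks any $\nu'\in\Theta$ with $g(\nu')\ge u$ and $\mathsf H^2(\hat\nu_a,\nu'_a)\le b/N_a$ for all $a$, and plays $\pi^{\nu'}$. If there is no such model, it plays arm $0$.

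On the event above, the true model qualifies, so some $\nu'$ is picked. It satisfies $\mathsf H^2(\nu_a,\nu_a')\le4b/N_a$, and these terms sum to at most $8\eta b$ along any episode. By Lemma 6(1) for $\nu'$ and Lemma 10, the failure probability is at most $e^{-10\ell}+3(8\eta b)^{1/3}$. This is at most $1/2$ for large $A_2$. ∎

### A.5 Proof of Remark 4

**Unknown $\beta$.** Let $\beta$ be the smallest mean drift of arm $0$. First pull this arm $\tau=\tau_{20\ell}$ times, and set $\hat\beta=5\ell/\tau$.

The slowest resource has $\mathbb Ee^{\xi_i}\le e^{2\beta}$, so $\mathbb P(\tau\le5\ell/\beta)\le e^{-10\ell}$. By Lemma 5, $\tau=O(\ell/\beta)$ except with probability $e^{-10\ell}$. Outside these events, $\hat\beta\le\beta$ and $\hat\beta=\Omega(\beta)$.

Now run Algorithm 1 with $\hat\beta$. This changes $\sigma$ by a constant factor. The initial pulls add $O(\ell/\beta)=O(\ell\sigma\sqrt T)$ to the regret.

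**Real-valued drifts.** First set aside $1/T$ units of each resource, at expected cost $O(\ell/\beta)$. Then round every observed drift up to a multiple of $T^{-2}$, and run Algorithm 1 on the rounded system with capacity $C$ and $L=T^2$.

The rounded model satisfies both assumptions. By monotonicity, its optimum is at least $\mathrm{OPT}_T$. With real capacity $C+1/T$, induction shows that after $t$ steps the real inventory exceeds the simulated one by at least $1/T-t/T^2\ge0$ in every coordinate. All pulls are therefore allowed. ∎
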